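\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\uB}{\underline{B}}
\newcommand{\uA}{\underline{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\diag}{diag}

\title{Expansion of Shuffled Graphs:\\ Random Coverings from Independent Swaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

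\begin{document}
\maketitle

\begin{abstract}
A random $n$-covering of a fixed finite graph $\Omega$ is given by independent random permutations, one for each edge. For uniform permutations, Puder bounded the new eigenvalues by $\sqrt3\rho+\eps$, where $\rho$ is the spectral radius of the universal cover, and Bordenave and Collins later obtained the optimal bound $\rho+\eps$. We prove the optimal bound for a class of distributions that extends far beyond the uniform one. It holds asymptotically almost surely whenever each permutation is a product of independent lazy transpositions under which every \emph{single} point has a uniform image. The number, order and biases of the transpositions are arbitrary. One example is $\log_2n$ rounds of the Thorp shuffle, which is not even pairwise uniform.

More generally, suppose that under these products no point has a given image with probability above $e^{\sqrt{\log n}}/n$. We determine the largest absolute value of a new eigenvalue up to $o(1)$, in terms of the expected permutation matrices alone. For $d$-regular $\Omega$ it is $2\sqrt{d-1}+o(1)$ if these matrices have norm at most $1/\sqrt{d-1}$ on the functions of sum zero, and this threshold is sharp.
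\end{abstract}

\tableofcontents

\section{Introduction}

\subsection*{Random $d$-regular graphs}

Let $d\ge4$ be even. Permutations $\sigma_1,\dots,\sigma_{d/2}$ of $[n]$ define a $d$-regular graph $\Gamma$, possibly with loops and multiple edges, in which every point is joined to its image under each $\sigma_j$. Write $\lambda(\Gamma)$ for the norm of its adjacency matrix on the functions of sum zero. The Alon--Boppana theorem gives $\lambda(\Gamma)\ge2\sqrt{d-1}-o(1)$. For independent uniform permutations, Friedman \cite{Fri08} proved that $\lambda(\Gamma)<2\sqrt{d-1}+\eps$ asymptotically almost surely (a.a.s.), confirming a conjecture of Alon \cite{Alo86}. Puder \cite{Pud15} used word maps to reach the bound $2\sqrt{d-1}+0.84$ by a much shorter route. Other proofs of the sharp bound appear in \cite{Bor20,CGTV}, and for uniformly random simple regular graphs even the fluctuations are known \cite{HMY}.

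The constant in these results cannot be lowered. We improve the hypothesis instead, and ask how well the permutations have to be shuffled. We often refer to the points of $[n]$ as \emph{cards}.

\begin{defn}
A \emph{swap shuffle} of $[n]$ is a random permutation
\[
\sigma=(x_1\,y_1)^{\xi_1}(x_2\,y_2)^{\xi_2}\cdots(x_m\,y_m)^{\xi_m},
\]
where the transpositions are deterministic and the $\xi_i\in\{0,1\}$ are independent, with arbitrary means $p_i\in[0,1]$. Its \emph{mean} is the matrix $M(x,y)=\Prob[\sigma\text{ sends }x\text{ to }y]$. The shuffle is \emph{balanced} if all entries of $M$ equal $1/n$, and \emph{spread} if they are all at most $e^{\sqrt{\log n}}/n$.
\end{defn}

No bound is placed on $m$. These distributions were used in \cite{MSS18,HPS18} to prove that certain expected characteristic polynomials are real-rooted, and they are studied for their own sake in \cite{AH18,JJL23}. The uniform distribution is one of them. Indeed, if $\alpha,\alpha'$ are uniform in $S_{n-1}$, $\xi$ has mean $1-1/n$, and the three are independent, then $\alpha\,(n{-}1\ n)^\xi\alpha'$ is uniform in $S_n$.

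\begin{thm}\label{thm:bouquet}
Fix an even $d\ge4$ and $\eps>0$. If $\sigma_1,\dots,\sigma_{d/2}$ are independent balanced swap shuffles, then a.a.s.
\[
\lambda(\Gamma)<2\sqrt{d-1}+\eps .
\]
\end{thm}

Here and below, the shuffles need not be identically distributed and may depend on $n$ in any way. In particular, the convergence is uniform over their choice.

The earlier results known to us for non-uniform permutations use much more information about the distribution. Mohanty, O'Donnell and Paredes \cite{MOP20}, and O'Donnell and Wu \cite{OW20}, showed that near-uniformity on tuples of order $\log n$ cards is enough. Other works treat specific models: random $2$-coverings of graphs whose short cycles are far apart \cite{MOP20}, uniform permutations acting on tuples \cite{Cas24}, and uniform actions of free products of finite groups \cite{BJ26}. Theorem~\ref{thm:bouquet} assumes no symmetry, and its only quantitative assumption concerns one card at a time.

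\subsection*{Random coverings of a fixed base graph}

Fix a finite connected graph $\Omega$ and orient its edges. Given a permutation $\sigma_e$ for each edge $e=(u,v)$, join $(u,x)$ to $(v,y)$ whenever $\sigma_e$ sends $x$ to $y$. This produces an $n$-covering $\Gamma$ of $\Omega$. Its \emph{new} eigenvalues are those of the adjacency operator on the functions with sum zero on every fiber. Let $\lambda(\Gamma)$ be their largest absolute value, and let $\rho$ be the spectral radius of the universal cover of $\Omega$.

For independent uniform permutations, Friedman \cite{Fri03} conjectured that a.a.s.\ $\lambda(\Gamma)<\rho+\eps$. The main theorems of \cite{Pud15} give $\sqrt3\rho+\eps$ for every $\Omega$, and $\rho+0.84$ for regular $\Omega$. The conjecture was proved for regular $\Omega$ in \cite{FK14,Bor20}, and in general by Bordenave and Collins \cite{BC19}. Rates and tail estimates for the uniform model are given in \cite{CGTV,Par26}.

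Call $\Gamma$ a \emph{shuffled covering} if the $\sigma_e$ are independent spread swap shuffles. Let $M_e$ be their means, let $\Pi$ be the orthogonal projection of $\C^n$ onto $\one^\perp$, and put
\[
\theta=\max_e\|M_e\Pi\| .
\]
Balanced shuffles have $\theta=0$. Let $\gr(\Omega)$ be the exponential growth rate of the number of non-backtracking walks in $\Omega$. For a $d$-regular graph it is $d-1$.

\begin{thm}\label{thm:main}
Fix a finite connected graph $\Omega$ and $\eps>0$. Let $\Gamma$ be a shuffled $n$-covering with $\theta^2\gr(\Omega)\le1$. Then a.a.s.
\[
|\lambda(\Gamma)-\rho|<\eps .
\]
The same holds if $\lambda(\Gamma)$ and $\rho$ are defined through the Markov operator.
\end{thm}

The case of uniform permutations is Friedman's conjecture. For regular base graphs the condition on $\theta$ cannot be relaxed, as the next theorem shows. Set
\[
g(\alpha)=\begin{cases}2\sqrt{d-1}&\alpha\le\sqrt{d-1},\\[2pt] \alpha+\frac{d-1}{\alpha}&\alpha\ge\sqrt{d-1}.\end{cases}
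\]
This is the function of the cogrowth formula, which is used in \cite{Pud15} to count words.

\begin{thm}\label{thm:regular}
Fix a finite connected $d$-regular graph $\Omega$, $d\ge3$, and $\eps>0$. A shuffled $n$-covering satisfies a.a.s.
\[
\lambda(\Gamma)<g\big((d-1)\theta\big)+\eps .
\]
If all the $M_e$ equal one symmetric matrix, then also $\lambda(\Gamma)>g((d-1)\theta)-\eps$ a.a.s.
\end{thm}

This transition is analogous to the Kesten--Stigum threshold for graphs with independent edges \cite{BLM18}.

We single out two examples. For $n=2^h$, identify positions with strings of $h$ bits. A round of the \emph{Thorp shuffle} \cite{Tho73} swaps, independently and with probability $\frac12$, each pair of positions differing only in the first bit, and then rotates the bits. After $h$ rounds each card is uniform, while two cards paired in the first round always lie in opposite halves of the deck. In the \emph{adjacent transposition shuffle}, each pair of positions $x,x+1$ is swapped at rate one. Its mixing time is asymptotic to $n^2\log n/(2\pi^2)$ \cite{Lac16}.

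\begin{cor}\label{cor:examples}
Fix a finite connected graph $\Omega$, and shuffle independently on its edges.
\begin{enumerate}
\item After $\log_2n$ rounds of the Thorp shuffle, $\lambda(\Gamma)\to\rho$ in probability as $n\to\infty$ along powers of two.
\item Let $\Omega$ be $d$-regular, $d\ge3$, and fix $c>0$. At time $cn^2$ of the adjacent transposition shuffle, started from the identity, $\lambda(\Gamma)\to g((d-1)e^{-\pi^2c})$ in probability. The limit is $2\sqrt{d-1}$ exactly when $c\ge\log(d-1)/(2\pi^2)$.
\end{enumerate}
\end{cor}

All of these statements come from one formula. To a walk in $\Omega$ attach the product of the matrices $M_e$ along the walk that remains after all backtracking is erased, using $M_e^T$ for an edge crossed backwards. Let $\bar A_t$ be the block matrix whose $(u,v)$ block is the sum of these products over the walks of length $t$ from $u$ to $v$, multiplied by $\Pi$.

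\begin{thm}\label{thm:formula}
Fix a finite connected graph $\Omega$ and $\eps>0$. Every shuffled $n$-covering satisfies a.a.s.
\[
|\lambda(\Gamma)-\lambda_\star|<\eps,\qquad\text{where}\quad
\lambda_\star=\max\Big\{\rho,\ \limsup_{t\to\infty}\|\bar A_t\|^{1/t}\Big\}.
\]
\end{thm}

Thus, up to $o(1)$, the value of $\lambda(\Gamma)$ depends only on the means. Table~\ref{tab} summarizes the comparison with earlier work. We give no rate of convergence, and for uniform permutations we add nothing to the finer estimates cited above.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Permutations & Base graph & $\lambda(\Gamma)$, up to $o(1)$ & Source\\ \hline\hline
uniform & any & $\le\sqrt3\rho$ & \cite{Pud15}\\
uniform & regular & $\le\rho+0.84$ & \cite{Pud15}\\
uniform & any & $\rho$ & \cite{BC19}\\
nearly uniform on $C\log n$ cards & any & $\le\rho+\eps$ & \cite{OW20}\\ \hline
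balanced swap shuffles & any & $\rho$ & Theorem \ref{thm:main}\\
spread swap shuffles & any & $\lambda_\star$ & Theorem \ref{thm:formula}\\ \hline
\end{tabular}
\caption{New eigenvalues of random coverings of a fixed graph.}\label{tab}
\end{table}

Neither of our two hypotheses can simply be dropped. A uniform rotation of $\mathbb Z/n\mathbb Z$ sends each card to a uniform position, but rotations generate Cayley graphs of a cyclic group, for which $\lambda(\Gamma)\to d$. Swapping every pair of positions at rate $1/n$ for a time $c$ gives a limit of swap shuffles with $\theta=e^{-c}$. These are not spread, and a.a.s.\ some card is moved by none of the permutations, so the covering is disconnected.

\section{Overview of the Proof}

The trace method, as used in \cite{Pud15}, rests on precise estimates for the expected number of fixed points of a word in the permutations. We have no such estimates for a general shuffle. We bound operator norms directly instead, using words of length $O((\log\log n)^2)$.

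\subsection*{Step I: Separating the mean}

Let $\F$ be the free group on $s_1,\dots,s_r$ and let $S=\{s_1^{\pm1},\dots,s_r^{\pm1}\}$. Permutations act on the right and are identified with their matrices. Let $\sigma_{s_1},\dots,\sigma_{s_r}$ be independent spread swap shuffles, and put
\[
\sigma_{s^{-1}}=\sigma_s^T,\qquad M_s=\E\sigma_s,\qquad \us_s=\sigma_s-M_s .
\]
For any family of matrices $(X_s)_{s\in S}$ and $w\in\F$, we write $X(w)$ for the product along the reduced word $w$, with $X(1)=I$.

Fix $D\times D$ matrices $a_0=a_0^*$ and $a_s=a_{s^{-1}}^*$, not all zero, and let $\Sigma=\|a_0\|+\sum_s\|a_s\|$. For a unitary representation $\pi$ of $\F$, put
\[
A_\pi=a_0\otimes I+\sum_{s\in S}a_s\otimes\pi(s),\qquad A_\pi^t=\sum_{|w|\le t}c_t(w)\otimes\pi(w).
\]
The coefficients $c_t(w)$ are computed in the group algebra, and $\sum_w\|c_t(w)\|\le\Sigma^t$. Write $A=A_\sigma$ and $\rho=\|A_{\rm reg}\|$, where ${\rm reg}$ is the regular representation. Define
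\[
\bar A_t=\sum_wc_t(w)\otimes M(w)\Pi,\qquad \uA_t=\sum_wc_t(w)\otimes\us(w),
\]
and define $\lambda_\star$ as in Theorem~\ref{thm:formula}. We omit tensor factors that are identities.

\begin{thm}\label{thm:general}
In this setting, for every $\eps>0$, a.a.s.\ $\big|\|A\Pi\|-\lambda_\star\big|<\eps$.
\end{thm}

To obtain Theorem~\ref{thm:formula}, take $a_0=0$ and one generator $s$ for each edge $(u,v)$, with $a_s$ the matrix unit $E_{uv}$. Then $A_{\rm reg}$ is the adjacency operator of a disjoint union of copies of the universal cover. For the Markov operator, divide $a_s$ by $\sqrt{\deg u\deg v}$.

The main task is to show that $\|\uA_t\|$ is at most about $\rho^t$. As in \cite{BC19}, the Green function of the tree reduces this to the study of a weighted non-backtracking operator. We have to show that the powers of its centered version $\uB$ grow subexponentially.

\subsection*{Step II: Small sets}

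The cards of a swap shuffle are negatively correlated. It follows that small subgraphs are close to forests, and so $\uB^\ell$ is small on vectors of small support (Section~\ref{sec:small}).

\subsection*{Step III: Thinning}

A shuffle may be arbitrarily long. We reveal most of its coins, chosen so that the conditional mean hardly moves and each card meets little of the remaining randomness (Section~\ref{sec:thin}).

\subsection*{Step IV: Decoupling}

In $\uB^\ell\cdot\uB\cdot\uB^\ell$, we make the middle factor independent of the outer ones and apply a matrix concentration inequality. Step III keeps the cost of this replacement low, and Step II makes the variance small (Section~\ref{sec:dec}).

\subsection*{Step V: Iteration}

The outcome is that a bound $a$ on $\|\uB^\ell\|$ gives roughly the bound $a^{11/4}$ on $\|\uB^{3\ell+1}\|$. Since $11/4<3$, iteration gives subexponential growth. In Section~\ref{sec:arb} we carry this out and put the mean back. Section~\ref{sec:reg} computes $\lambda_\star$ for regular graphs.

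\section{Preliminaries: Shuffles and Matrix Martingales}

\subsection{Conventions}

Throughout,
\[
K=e^{\sqrt{\log n}},\qquad \tau=\lceil(\log\log n)^2\rceil .
\]
Every fixed power of $\log n$ is $e^{o(\tau)}$, and $(K\tau)^{O(\tau)}=n^{o(1)}$.

For a random variable $X\ge0$ and a number $a>0$, write $X\prec a$ if for all fixed $q\ge1$ and $\eps>0$ we have $\|X\|_{L^q}\le e^{\eps\tau}a$ for large $n$. By H\"older's inequality, such bounds can be multiplied. If $X\le e^{O(\tau)}$ always and $a\ge1$, an event of probability $n^{-c}$, with $c>0$ fixed, may be ignored when proving $X\prec a$. The data in our statements may depend on $n$ within the stated constraints, so the estimates are uniform in these data.

We write $\delta_x$ for a standard basis vector, $\one_U$ for the coordinate projection onto $U\subseteq[n]$, and $\|\cdot\|_1$ for the sum of the absolute values of all entries of a vector or matrix. Finally,
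\[
\col(P)=\max_x\|P\one_{\{x\}}\|,\qquad \row(Q)=\max_x\|\one_{\{x\}}Q\| .
\]

\subsection{Gates and cards}

We call the $i$-th factor of a swap shuffle its $i$-th \emph{gate}, and $\xi_i$ the \emph{coin} of that gate. The matrix of the gate is $I-\xi_ib_ib_i^T$, where $b_i=\delta_{x_i}-\delta_{y_i}$. For $z\in[0,1]^m$, put
\[
R(z)=\prod_{i=1}^m(I-z_ib_ib_i^T),\qquad \phi_i(z)=R_{<i}(z)b_i,\qquad \psi_i(z)=R_{>i}(z)^Tb_i ,
\]
where a subscript restricts the range of the product. All these products are doubly stochastic. We have $\sigma=R(\xi)$ and $M=R(p)$. Telescoping gives
\begin{equation}\label{eq:tele}
R(z)-R(z')=-\sum_i(z_i-z_i')\,\phi_i(z)\psi_i(z')^T .
\end{equation}
Since $(I-z_ib_ib_i^T)^2=I-2z_i(1-z_i)b_ib_i^T$, telescoping $I-RR^T$ and $I-R^TR$ gives
\begin{equation}\label{eq:energy}
\sum_i2z_i(1-z_i)\,\phi_i(z)\phi_i(z)^T\preceq I,\qquad
\sum_i2z_i(1-z_i)\,\psi_i(z)\psi_i(z)^T\preceq I .
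\end{equation}
Here $\preceq$ is the positive semidefinite order.

We name a card by its initial position. Let $X_i=\{x,x'\}$ be the two cards in positions $x_i,y_i$ just before gate $i$; we say that they \emph{pass} this gate. Then $\phi_i(\xi)=\pm(\delta_x-\delta_{x'})$. Flipping $\xi_i$ exchanges the images of $x$ and $x'$ and changes no other image.

The following is a discrete-time form of Liggett's comparison inequality \cite[Chapter VIII]{Lig85}.

\begin{lem}\label{lem:neg}
For $X\subseteq[n]$ and $f:[n]\to[0,\infty)$, we have $\E\prod_{x\in X}f(x\sigma)\le\prod_{x\in X}(Mf)(x)$. In particular, a spread swap shuffle satisfies $\Prob[X\sigma\subseteq Y]\le(K|Y|/n)^{|X|}$.
\end{lem}

\begin{proof}
For one gate there is equality unless both of its positions are in $X$. In that case the claim is $ab\le((1-p)a+pb)(pa+(1-p)b)$, and the difference of the two sides is $p(1-p)(a-b)^2$. In general, apply this to the last gate, conditionally on the others, and use induction.
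\end{proof}

\subsection{Matrix martingales}

We use the following consequence of Lieb's concavity theorem. It is the supermartingale bound of Tropp \cite[Section 2]{Tro11}, combined with $\log X\preceq X-I$.

\begin{lem}\label{lem:tropp}
Let $Z_i$ be a finite adapted sequence, and $V_i$ a predictable sequence, of bounded Hermitian $N\times N$ matrices. If $\E[e^{Z_i}\mid\text{past}]\preceq I+V_i$ for all $i$, then $\E\operatorname{tr}\exp\big(\sum_iZ_i-\sum_iV_i\big)\le N$.
\end{lem}

Write $\mathcal D(X)=\left(\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right)$, and recall that $e^Z\preceq I+Z+Z^2$ if $\|Z\|\le1$. Let $\epsilon_i\in[-1,1]$ be independent and centered, and let $U_i$ be deterministic $N_1\times N_2$ matrices. Suppose that $\varsigma^2$ bounds each of $\|U_i\|^2$, $\|\sum\E\epsilon_i^2\,U_iU_i^*\|$ and $\|\sum\E\epsilon_i^2\,U_i^*U_i\|$. Taking $Z_i=\mathcal D(\epsilon_iU_i)/\varsigma$ gives the matrix Bernstein inequality in the form
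\begin{equation}\label{eq:bern}
\E\exp\Big(\Big\|\sum_i\epsilon_iU_i\Big\|\Big/\varsigma\Big)\le e(N_1+N_2).
\end{equation}

\section{Small Subgraphs}\label{sec:small}

We work in the Schreier graph on $[n]$. It has an edge $(x,s,x\sigma_s)$ for every $x$ and $s$, identified with its reverse $(x\sigma_s,s^{-1},x)$. We abbreviate $x\sigma(w)$ to $xw$. A \emph{path} always reads a reduced word. By Lemma~\ref{lem:neg} and independence, $k$ prescribed distinct edges are all present with probability at most $(Kk/n)^k$.

\subsection{Short paths and sparse sets}

Let $Z_\ell$ be the set of vertices from which some path of length at most $\ell$ is not self-avoiding.

\begin{lem}\label{lem:paths}
Let $\ell=O(\tau)$ and $x,y\in[n]$.
\begin{enumerate}
\item $\Prob[x\in Z_\ell]\le n^{-1+o(1)}$.
\item Let $w$ have length at most $\ell$ and contain $s_j$ or $s_j^{-1}$. Given all permutations other than $\sigma_{s_j}$, the probability that the path from $x$ reading $w$ is self-avoiding and ends at $y$ is at most $n^{-1+o(1)}$.
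\end{enumerate}
In particular, $\Prob[xw=y]\le n^{-1+o(1)}$ if $1\le|w|\le\ell$.
\end{lem}

\begin{proof}
(1) Stop the path at its first repeated vertex, say after $k$ steps. Its $k$ edges are distinct. There are at most $(2r)^kkn^{k-1}$ candidates, each present with probability at most $(Kk/n)^k$.

(2) Suppose that $k$ letters of $w$ are $s_j^{\pm1}$. The path is determined by the endpoints of these $k$ steps, and the last of them is determined by $y$. So the probability is at most $n^{k-1}(Kk/n)^k$.
\end{proof}

\begin{lem}\label{lem:sparse}
Fix $\eta>0$. With probability $1-O(n^{-1/3})$, every set $U$ of at most $\sqrt n$ vertices spans at most $(1+\eta)|U|$ edges.
\end{lem}

\begin{proof}
Let $u\le\sqrt n$ and $k=\lfloor\eta u\rfloor+1$, so that $u\le k/\eta$. Choose $U$ of size $u$, and $u+k$ pairs $(x,s_j)$ with $x\in U$. By Lemma~\ref{lem:neg}, the probability that for some such choice all the $xs_j$ lie in $U$ is at most
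\[
\binom nu2^{ru}\Big(\frac{Ku}n\Big)^{u+k}\le\Big((3\cdot2^rK)^{1/\eta}Kn^{-1/2}\Big)^k\le n^{-k/3}.
\]
Sum over $u$.
\end{proof}

The next lemma adapts Haagerup's inequality \cite{Haa79} from trees to sparse graphs.

\begin{lem}\label{lem:haag}
Let $h\ge1$, and suppose that every subset $U$ of $W\subseteq[n]$ spans at most $(1+\frac1{2h})|U|$ edges. Let $\omega\ge0$ be a function on the words of length $h$, and let $f,f'\ge0$ be functions on $[n]$. Then the sum $\Theta$ of $\omega(w)f(x)f'(xw)$, over the paths $(x,w)$ of length $h$ inside $W$, is at most $2(h+1)\|\omega\|_2\|f\|_2\|f'\|_2$.
\end{lem}

\begin{proof}
Consider the sets of edges that can be directed so that at most one leaves each vertex. They are the independent sets of the bicircular matroid, in which a connected graph with $v$ vertices and $k$ edges has rank $\min(v,k)$. So every set $E$ of edges inside $W$ has rank at least $(1-\frac1{2h})|E|$.

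Let $m(e)$ be the sum of the terms of $\Theta$ whose path uses $e$. Then $\sum_em(e)\le h\Theta$. The greedy algorithm gives an independent set $E_0$ that contains a basis of every level set $\{m>y\}$. Integrating over $y$ shows that $\sum_{e\notin E_0}m(e)\le\Theta/2$. Hence the paths inside $E_0$ contribute at least $\Theta/2$.

Direct $E_0$ as above, and call a step \emph{down} if it follows the direction and \emph{up} otherwise. A down step right after an up step would reverse it. So a path in $E_0$ consists of $j$ down steps and then $h-j$ up steps, for some $j$. Fix $j$, and describe such a path by its turning point $z$ and two upward paths from $z$, reading words $u$ and $v$. By Cauchy--Schwarz, these paths contribute at most
\[
\|\omega\|_2\sum_z\Big(\sum_uf(zu)^2\Big)^{1/2}\Big(\sum_vf'(zv)^2\Big)^{1/2}.
\]
Each vertex starts at most one downward path of a given length, so this is at most $\|\omega\|_2\|f\|_2\|f'\|_2$. Sum over $j$.
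\end{proof}

\subsection{Non-backtracking operators}\label{sub:nb}

Call a family of $D\times D$ matrices $(F_s)_{s\in S}$ \emph{admissible} if $\sum_{w\in\F}\|F(w)\|^2\le C_0$, where $C_0$ is a fixed constant. Define matrices $\beta_s$ on $\C^D\otimes\C^S$ by
\[
\beta_s=\beta'_s\beta''_s,\qquad \beta'_s=F_s\otimes\delta_s,\qquad \beta''_s=I\otimes\sum_{s'\ne s^{-1}}\delta_{s'}^T ,
\]
and put
\[
B=\sum_s\beta_s\otimes\sigma_s,\qquad \uB=\sum_s\beta_s\otimes\us_s .
\]
The product $\beta''_s\beta'_{s'}$ is $0$ if $s'=s^{-1}$, and $F_{s'}$ otherwise. Thus $\uB^\ell=\sum_{|w|=\ell}\beta(w)\otimes\us(w)$, and likewise for $B$. Also $\|\beta(w)\|\le\sqrt{2r}\,\|F(w)\|$. Summing the $S\times S$ blocks of $\uB^\ell$ gives, for $\ell\ge1$,
\begin{equation}\label{eq:sphere}
\Big\|\sum_{|w|=\ell}F(w)\otimes\us(w)\Big\|\le\frac{2r}{2r-1}\|\uB^\ell\| .
\end{equation}

\begin{prop}\label{prop:small}
For an admissible family and $\ell=O(\tau)$,
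\[
\max_{|U|\le n^{2/5}}\big(\|\uB^\ell\one_U\|+\|\one_U\uB^\ell\|\big)\prec1 .
\]
\end{prop}

\begin{proof}
Fix $h$, and assume the conclusion of Lemma~\ref{lem:sparse} with $\eta=1/(2h)$. The $\ell$-neighborhood $W$ of $U$ has at most $\sqrt n$ vertices, and it contains all the paths that occur in $B^\ell\one_U$. Split the power into blocks of length $h$ and apply Lemma~\ref{lem:haag} to each, with $\omega(w)=\|\beta(w)\|$. This gives
\[
\|B^\ell\one_U\|\le C_h\big(2(h+1)\sqrt{2rC_0}\big)^{\ell/h}.
\]
For any given $\eps>0$, this is at most $e^{\eps\tau}$ if $h$ is a large enough constant.

Next, $B^\ell-\uB^\ell=\sum_{k<\ell}\uB^{\ell-1-k}(B-\uB)B^k$. We have $B^k\one_U=\one_WB^k\one_U$, and $\|M_s\one_W\|^2\le K|W|/n$ by the Hilbert--Schmidt bound. So $\|(B^\ell-\uB^\ell)\one_U\|=o(1)$. The argument for $\one_U\uB^\ell$ is symmetric.
\end{proof}

\section{Thinning a Shuffle}\label{sec:thin}

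We now decide which coins to reveal. The rule is modeled on sampling by leverage scores in spectral sparsification \cite{SS11}.

\begin{prop}\label{prop:thin}
Let $\sigma=R(\xi)$ be a swap shuffle with mean $M$, and let $H\ge1$. Using additional independent randomness, one can define a random $\zeta\in[0,1]^m$ with the following properties.
\begin{enumerate}
\item Given $\zeta$, the coins $\xi_i$ are independent with means $\zeta_i$.
\item $\E\exp\big(\sqrt H\,\|R(\zeta)-M\|\big)\le2en$.
\item Put $\eta_i=\xi_i-\zeta_i$ and
\[
\gamma=\max_x\sum_{i:\,x\in X_i}\big(|\eta_i|+2\zeta_i(1-\zeta_i)\big).
\]
Then $\Prob[\gamma>20Hk]\le2n\,2^{-k}$ for all integers $k\ge0$.
\end{enumerate}
\end{prop}

\begin{proof}
Go through the gates in order. At gate $i$, the vectors $\bar\phi_i=\phi_i(\zeta)$ and $\bar\psi_i=\psi_i(p)$ are already known. Call the gate \emph{heavy} if $\|\bar\phi_i\|^2>1/H$, and \emph{light} otherwise. Put $\kappa_i=1$ for a heavy gate and $\kappa_i=\min(1,H\|\bar\psi_i\|^2)$ for a light one. With probability $\kappa_i$, \emph{keep} the gate and set $\zeta_i=p_i$. Otherwise \emph{reveal} it and set $\zeta_i=\xi_i$. The procedure never looks at a kept coin, which proves (1).

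For (2), let $v_i=p_i(1-p_i)$ and
\[
Z_i=-\sqrt H\,(\zeta_i-p_i)\,\mathcal D(\bar\phi_i\bar\psi_i^T)-\diag\big(2\zeta_i(1-\zeta_i)\bar\phi_i\bar\phi_i^T,\ 0\big).
\]
If the gate is kept, only the second term is present. Since $e^{-y}\le1-y/2$ on $[0,1]$, we then have $e^{Z_i}\preceq I-\diag(v_i\bar\phi_i\bar\phi_i^T,0)$. If it is revealed, only the first term is present. This can happen only if $H\|\bar\phi_i\|^2\le1$ and $H\|\bar\psi_i\|^2=\kappa_i<1$. In that case $Z_i$ is centered and $\|Z_i\|\le1$, so the conditional mean of $e^{Z_i}$ is at most
\[
I+\diag\big(\kappa_iv_i\bar\phi_i\bar\phi_i^T,\ v_i\bar\psi_i\bar\psi_i^T\big).
\]
Average the two cases with weights $\kappa_i$ and $1-\kappa_i$. The correction in the first block is then negative semidefinite, so Lemma~\ref{lem:tropp} applies with $V_i=\diag(0,v_i\bar\psi_i\bar\psi_i^T)$. By \eqref{eq:tele} and \eqref{eq:energy},
\[
\sum_iZ_i-\sum_iV_i\succeq\sqrt H\,\mathcal D\big(R(\zeta)-M\big)-I ,
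\]
and (2) follows.

For (3), call $|\eta_i|+2\zeta_i(1-\zeta_i)$ the \emph{cost} of gate $i$. It is at most $2$. It vanishes at a revealed gate and has mean $4v_i$ at a kept one.

Consider first the light gates passed by a fixed card, and let $z_i$ be the position of this card after gate $i$. Expose both $\zeta_i$ and $\xi_i$ in increasing order. The probability vectors $\delta_{z_i}^TR_{>i}(p)$ form a martingale in the Euclidean unit ball. At a gate passed by the card, the increment has conditional second moment $v_i\|\bar\psi_i\|^2$. If the gate is light, its conditional expected cost is $4\kappa_iv_i$, which is at most $4H$ times this number. Martingale increments are orthogonal. So at every time, the conditional expected cost of the light gates still to be passed is at most $4H$.

For the heavy gates, condition on $\zeta$, which determines which gates are heavy. Follow backwards the card with a fixed final position, exposing the coins in decreasing order. Now $R_{\le i}(\zeta)\delta_{z_i}$ is a martingale in the unit ball. At a heavy gate passed by the card, its increment has second moment $v_i\|\bar\phi_i\|^2\ge v_i/H$. Again the conditional expected remaining cost is always at most $4H$.

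In either case, when the accumulated cost first exceeds $10Hk$ it is at most $10Hk+2H$. By Markov's inequality, it goes on to exceed $10H(k+1)$ with conditional probability at most $\frac12$. So it exceeds $10Hk$ with probability at most $2^{-k}$. A union bound over the $n$ initial and $n$ final positions gives (3).
\end{proof}

\section{Decoupling One Letter}\label{sec:dec}

This section proves the central estimate.

\begin{prop}\label{prop:dec}
Let $s\in S$, $\ell=O(\tau)$ and $1\le H\le e^{O(\tau)}$. Let
\[
P=L\sum_u\alpha_u\otimes\us(u),\qquad Q=\Big(\sum_v\alpha'_v\otimes\us(v)\Big)L' ,
\]
where $u,v$ range over the words of length at most $\ell$ for which $us$ and $sv$ are reduced. Here $L,L'$ are deterministic $n\times n$ matrices, and $\alpha_u,\alpha'_v$ are deterministic matrices of bounded, compatible sizes and of norm $e^{O(\tau)}$. Suppose that $\|P\|,\|Q\|\prec a$ and $\col(P),\row(Q)\prec b$. Then
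\[
P\,\us_s\,Q=\cM+L\cE L',\qquad \|\cM\|\prec H^{-1/2}a^2+H^{3/2}ab,\qquad \E\|\cE\|_1\le n^{o(1)} .
\]
\end{prop}

Apply Proposition~\ref{prop:thin} to $\sigma_s$; note that the inverse of a swap shuffle is a swap shuffle. In this section all gates and coins belong to $\sigma_s$. We write $\phi_i=\phi_i(\xi)$ and $\psi_i=\psi_i(\zeta)$. By \eqref{eq:tele},
\begin{equation}\label{eq:split}
P\us_sQ=P\big(R(\zeta)-M_s\big)Q-\sum_i\eta_i\,P\phi_i\psi_i^TQ .
\end{equation}
The first term has norm $\prec H^{-1/2}a^2$. In the second, $P$ and $Q$ depend on the coins. We first remove the dependence of the $i$-th summand on its own coin, and then deal with the others.

\subsection{Returns to a gate}

Let $\E_i$ denote averaging over $\xi_i$, given $\zeta$, the other coins and the other permutations. Fix words $u,v$ as in the proposition and put $U_i=\us(u)\phi_i\psi_i^T\us(v)$.

\begin{lem}\label{lem:return}
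$\E\sum_i|\eta_i|\,\|U_i-\E_iU_i\|_1\le n^{o(1)}$.
\end{lem}

\begin{proof}
Flipping $\xi_i$, with $\zeta$ fixed, does not change $\phi_i$ or $\psi_i$. In the graph it changes only the two edges $(x,s,xs)$ with $x\in X_i$, which we call the \emph{$i$-edges}. Let $\mathcal L_i$ be the event that an $i$-edge is crossed by a path of length at most $\ell$ that starts in $X_i$ with a letter other than $s$. Let $Y_i$ be the set of vertices from which an $i$-edge is crossed by a path of length at most $\ell$ whose first letter is not $s^{-1}$.

Expand $\us(u)\phi_i$ into at most $2^\ell$ products of permutations and means. Off $\mathcal L_i$, the flip does not affect such a product until the first mean is applied. After that all entries are at most $2K/n$ in absolute value, so each further factor creates a discrepancy of at most $8K/n$ in $\|\cdot\|_1$. The same argument applies to $\psi_i^T\us(v)$, where the discrepancy before the first mean is at most $2|\psi_i|(Y_i)$. Here $|\psi_i|(Y)=\sum_{y\in Y}|\psi_i(y)|$. Hence
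\[
\|U_i-\E_iU_i\|_1\le e^{O(\tau)}\big(\one_{\mathcal L_i}+|\psi_i|(Y_i)+K/n\big).
\]
Since $\sum_i|\eta_i|\le n\gamma$, it remains to prove that
\begin{equation}\label{eq:returns}
\E\sum_i|\eta_i|\big(\one_{\mathcal L_i}+|\psi_i|(Y_i)\big)\le n^{o(1)} .
\end{equation}

We use two facts. First, the tail bound on $\gamma$ gives $\E[\gamma W]\le n^{o(1)}(1+\E W)$ for any random variable $0\le W\le n(1+\gamma)$. Second, given $\zeta$, \emph{the measure $|\eta_i|\,d\Prob$ is invariant under flipping $\xi_i$}, because it gives both values of the coin the weight $\zeta_i(1-\zeta_i)$.

Put $Z=Z_{\ell+1}$. The gates with $X_i\cap Z\ne\emptyset$ contribute at most $3\E[\gamma|Z|]\le n^{o(1)}$ to \eqref{eq:returns}, by Lemma~\ref{lem:paths}(1). For the other gates, write $x\approx y$ if $x$ and $y$ are joined by a self-avoiding path of length at most $\ell$ that uses a letter other than $s^{\pm1}$. Put
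\[
O_x=\{xs^{-1},\dots,xs^{-\ell}\},\qquad O_x^+=O_x\cup\{x\}.
\]
Stop a path that crosses an $i$-edge $(x,s,xs)$ at the endpoint $x$ of this crossing. This shows the following. On $\mathcal L_i$ we can write $X_i=\{x,x'\}$ with $x\approx x'$ or $x'\in O_x$. If $y\in Y_i$, then $x\approx y$ or $y\in O_x^+$ for some $x\in X_i$. There are three contributions to bound.

\smallskip
\emph{The relation $\approx$.} Condition on $\zeta$ and $\xi$. This fixes all $\eta_i$, $X_i$ and $\psi_i$. By Lemma~\ref{lem:paths}(2), any given pair is related with conditional probability at most $n^{-1+o(1)}$. So the contribution is at most $n^{-1+o(1)}\E[n\gamma]\le n^{o(1)}$.

\smallskip
\emph{Gates with $x'\in O_x$.} For $x\notin Z$, let $\Lambda(x)$ be the sum of $|\eta_i|$ over the gates with $X_i=\{x,x'\}$ for some $x'\in O_x$. Put $\Lambda(x)=0$ for $x\in Z$. If $x'=xs^{-k}$, then after the flip $x$ lies on a $k$-cycle of $\sigma_s$, and so belongs to $Z$. By flip invariance,
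\begin{equation}\label{eq:Lambda}
\E\sum_x\Lambda(x)\le\E\sum_i|\eta_i|\,|X_i\cap Z|\le\E[\gamma|Z|]\le n^{o(1)} .
\end{equation}
So all these gates may be discarded from \eqref{eq:returns}.

\smallskip
\emph{The mass $|\psi_i|(O_x^+)$ when $X_i=\{x,x'\}$ is disjoint from $O_x$.} Let $\mu_{i,x}$ be the law of the final position of a \emph{ghost}, which starts at the position of card $x$ just after gate $i$ and uses independent coins with means $\zeta_k$, $k>i$. Then $|\psi_i|\le\mu_{i,x}+\mu_{i,x'}$. In the present case, flipping $\xi_i$ preserves $O_x$ and exchanges the two laws. So it suffices to bound
\begin{equation}\label{eq:ghost}
\sum_{i,x}\E\big[|\eta_i|\,\one_{x\in X_i}\,\mu_{i,x}(O_x^+)\big].
\end{equation}

Fix $i$ and $x$, and condition on $\zeta$. Trace backwards the card that ends at $x$, then the card that ends at $xs^{-1}$, and so on, until the routes of all the cards in $O_x$ are known. Also trace the card $x$ forwards through the gates $k\le i$. The coins read in this process determine $O_x^+$, the weight $|\eta_i|\one_{x\in X_i}$, and the starting position of the ghost. The unread coins remain independent. We may therefore let the ghost use the true coin at each unread gate, and a fresh coin at each gate that was read.

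Suppose that $x\notin Z$. Then $xs\notin O_x^+$, so the ghost can end in $O_x^+$ only by separating from the card $x$. It can first do so only at a gate $k>i$ that $x$ passes together with a card of $O_x$. Given all true coins, the fresh coin there differs from the true one with probability $|\eta_k|$. So the ghost separates with probability at most $\Lambda(x)$. It follows that \eqref{eq:ghost} is at most $\E[\gamma(|Z|+\sum_x\Lambda(x))]$, which is $n^{o(1)}$ by \eqref{eq:Lambda}.
\end{proof}

\subsection{Extrapolating in the noise rate}

The idea of decoupling by resampling at several rates and extrapolating is known for polynomials of low degree; see \cite{OZ16}. Markov's inequality for polynomials, used below, is also the main tool of \cite{CGTV}, where the variable is $1/n$.

For $t\in[0,1]$, let $\mathcal I$ contain each gate independently with probability $t$. Obtain $\xi^{\mathcal I}$ from $\xi$ by resampling the coins in $\mathcal I$, with means $\zeta_i$. For a function $f$ of the coins, let $T_tf(\xi)$ be the average of $f(\xi^{\mathcal I})$ over $\mathcal I$ and the new coins. Define
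\begin{equation}\label{eq:Phi}
\Phi(t)=t\sum_i\eta_i\,\E_iT_tU_i=\E_{\mathcal I,\text{ new coins}}\sum_{i\in\mathcal I}\eta_i\,U_i(\xi^{\mathcal I}).
\end{equation}
This is a polynomial in $t$, and $\Phi'(0)=\sum_i\eta_i\E_iU_i$.

\begin{lem}\label{lem:extra}
There is a deterministic signed measure $\nu$ on $[0,1]$, depending only on $n,\ell,H$ and of total variation $O(H\tau\log^4n)$, such that $\E\|\Phi'(0)-\int\Phi\,d\nu\|_1\le1$ for large $n$.
\end{lem}

\begin{proof}
We first bound $\Phi(t)$ for complex $t$. Condition on $\zeta$ and the other permutations. Let $c\in\{0,1\}$ and $\varpi=\Prob[\xi_k=c]$. Then $T_t\one_{\xi_k=c}=(1-t)\one_{\xi_k=c}+t\varpi$, whose $L^1$ norm is
\[
\varpi|1-t(1-\varpi)|+(1-\varpi)|t|\varpi\le\varpi\,e^{2|t||c-\zeta_k|}.
\]
Suppose that $f$ is determined by tracing at most $2\ell+1$ prescribed cards. Decompose $f$ according to the possible transcripts of this tracing. The indicator of a transcript is a product of indicators of distinct coins, so
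\begin{equation}\label{eq:tree}
\E|T_tf|\le\E\big[|f|\,e^{2|t|(2\ell+1)\gamma}\big].
\end{equation}

Expand $U_i$ into at most $4^\ell$ products of permutations and means, and expand the entries of each product over all intermediate indices. Each resulting term is a function $f$ as above, and their absolute values sum to at most $4^{\ell+1}$. Moreover, $\eta_i$ is independent of $\E_iT_tU_i$, we have $\E|\eta_i|=2\zeta_i(1-\zeta_i)$, and $\sum_i2\zeta_i(1-\zeta_i)\le n\gamma$. Put $t_0=1/(240H(2\ell+1))$ and remove the conditioning. For $|t|=2t_0$, inequality \eqref{eq:tree} and Proposition~\ref{prop:thin}(3) give
\[
\E\|\Phi(t)\|_1\le4^{\ell+1}n\,\E\big[\gamma e^{\gamma/(60H)}\big]\le n^3 .
\]
By Cauchy's formula, the coefficients of $\Phi(t)=\sum_k\Phi_kt^k$ satisfy $\E\|\Phi_k\|_1\le n^3(2t_0)^{-k}$.

Let $N=\lceil\log^2n\rceil$. Markov's inequality states that a real polynomial $f$ of degree at most $N$ satisfies $|f'(0)|\le(2N^2/t_0)\max_{[0,t_0]}|f|$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu$ on $[0,t_0]$, of total variation at most $2N^2/t_0$, with $\int f\,d\nu=f'(0)$ for all such $f$. Only the terms with $k>N$ contribute to the error, whose expectation is therefore at most $(2N^2/t_0)n^32^{-N}\le1$.
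\end{proof}

\subsection{Proof of the decoupling estimate}

\begin{proof}[Proof of Proposition \ref{prop:dec}]
Sum Lemmas~\ref{lem:return} and~\ref{lem:extra} over $u,v$, with coefficients $\alpha_u\alpha'_v$. This gives
\[
\sum_i\eta_iP\phi_i\psi_i^TQ=\int\Psi\,d\nu-L\cE L',\qquad \E\|\cE\|_1\le n^{o(1)},
\]
where $\Psi$ is defined by \eqref{eq:Phi} with $U_i$ replaced by $W_i=P\phi_i\psi_i^TQ$. In view of \eqref{eq:split}, it suffices to show that $\|\Psi(t)\|\prec H^{1/2}ab$, uniformly for $t\in[0,1]$.

By Jensen's inequality, it is enough to bound the $L^q$ norms of $\|\sum_{i\in\mathcal I}\eta_iW_i(\xi^{\mathcal I})\|$. Condition on $\zeta$, $\mathcal I$, $\xi^{\mathcal I}$ and the other permutations. The matrices in this sum are then fixed, while the $\eta_i$ with $i\in\mathcal I$ are independent and centered, with variances $\zeta_i(1-\zeta_i)$. For the rest of the proof, evaluate $P,Q,\phi_i,\gamma$ at $\xi^{\mathcal I}$. This does not change their joint law.

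Since $\|\phi_i\|_1,\|\psi_i\|_1\le2$, we have $\|P\phi_i\|\le2\col(P)$ and $\|\psi_i^TQ\|\le2\row(Q)$. The matrix $\sum_i\zeta_i(1-\zeta_i)\phi_i\phi_i^T$ is the Laplacian of a weighted graph with degrees at most $\gamma/2$, so its norm is at most $\gamma$. Together with \eqref{eq:energy}, this gives
\begin{align*}
\Big\|\sum_i\zeta_i(1-\zeta_i)W_iW_i^*\Big\|&\le4\gamma\,\|P\|^2\row(Q)^2,\\
\Big\|\sum_i\zeta_i(1-\zeta_i)W_i^*W_i\Big\|&\le2\col(P)^2\|Q\|^2 .
\end{align*}
So \eqref{eq:bern} applies with $\varsigma=2\sqrt{1+\gamma}\,\|P\|\row(Q)+2\col(P)\|Q\|$, and the conditional $L^q$ norm of the sum is $O_q(\varsigma\log n)$. Finally, $\gamma\prec H$, so $\varsigma\prec H^{1/2}ab$.
\end{proof}

Call an $n\times n$ matrix $L$ \emph{flat} if $\|L\|\le1$ and $\col(L)\le n^{-1/8}$. For large $n$, every $M_s$ is flat.

\begin{cor}\label{cor:flat}
Let $L$ and $L'^*$ be deterministic and flat, and let $|w|=O(\tau)$. For every fixed $C$ and all large $n$,
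\[
\E\big\|L\big(\sigma(w)-M(w)\big)L'\big\|\le e^{-C\tau}.
\]
\end{cor}

\begin{proof}
Substitute $\sigma_s=M_s+\us_s$ and expand. Each of the fewer than $2^{|w|}$ remaining terms begins with $LM(w_1)\,\us_s\,\us(v)L''$, where $sv$ is reduced and $L''$ is either $L'$ or a mean. The rest of the term has norm at most $2^{|w|}$. The matrix $LM(w_1)$ is flat. Apply Proposition~\ref{prop:dec} with $P=LM(w_1)$, $Q=\us(v)L''$, $a=2^{|w|}$, $b=2^{|w|}n^{-1/8}$ and $H=e^{C'\tau}$, where $C'$ is a large constant. The error term has norm at most $n^{-1/4}\|\cE\|_1$.
\end{proof}

\section{Completing the Proof for Arbitrary Graphs}\label{sec:arb}

\subsection{The centered part}

\begin{prop}\label{prop:iterate}
Fix $C_0$ and $\eps>0$. There is an integer $t$ with $\tau\le t=O(\tau)$ such that $\max_{j\le t}\|\uB^j\|\prec e^{2\eps t}$, uniformly over admissible families.
\end{prop}

\begin{proof}
Let $\ell=O(\tau)$ and $1\le a\le e^{O(\tau)}$. We claim that
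\begin{equation}\label{eq:step}
\|\uB^\ell\|\prec a\quad\Longrightarrow\quad\|\uB^{3\ell+1}\|\prec a^{11/4}.
\end{equation}
Write $\uB^{2\ell+1}=\sum_s(\uB^\ell\beta'_s)\,\us_s\,(\beta''_s\uB^\ell)$. Proposition~\ref{prop:dec} applies to each summand with $L=L'=I$, and Proposition~\ref{prop:small} allows $b=1$. Taking $H=\sqrt a$, we get
\[
\uB^{2\ell+1}=\cM+\cE,\qquad\|\cM\|\prec a^{7/4},\qquad\E\|\cE\|_1\le n^{o(1)} .
\]
This identity also shows that $\|\cE\|\prec a^2$.

Outside an event of probability $n^{-1/9}$, we have $\|\cE\|_1\le n^{1/8}$. Let $U$ be the set of $x$ with $\|\one_{\{x\}}\cE\|_1>n^{-1/4}$. Then $|U|\le n^{3/8}$, and the Hilbert--Schmidt bound gives $\|(I-\one_U)\cE\|^2\le n^{-1/4}n^{1/8}$. Therefore
\[
\|\uB^{3\ell+1}\|\le\|\uB^\ell\|\,\|\cM\|+\|\uB^\ell\one_U\|\,\|\cE\|+n^{-1/16}\|\uB^\ell\| .
\]
Proposition~\ref{prop:small} now proves \eqref{eq:step}.

Choose a constant $g_0\ge1$ with $\|\uB\|\le e^{g_0}$ always. Put $\ell_0=\tau$ and $\ell_{k+1}=3\ell_k+1$. For every fixed $k$, \eqref{eq:step} gives
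\[
\|\uB^{\ell_k}\|\prec\exp\big(g_0(11/4)^k\tau\big)\le\exp\big(g_0(11/12)^k\ell_k\big).
\]
Fix $k$ with $g_0(11/12)^k\le\eps$, and take $t=\lceil g_0/\eps\rceil\ell_k$. To bound $\|\uB^j\|$, divide $j$ by $\ell_k$ with remainder.
\end{proof}

\begin{prop}\label{prop:centered}
For every $\eps>0$ there is $t$ with $\tau\le t=O(\tau)$ such that a.a.s.\ $\|\uA_t\|\le(\rho+\eps)^t$.
\end{prop}

\begin{proof}
For $|z|>\rho$, let $G_z(w)$ be the coefficient of $w$ in $(z-A_{\rm reg})^{-1}$. The matrix $zG_z(1)$ is a compression of $(1-A_{\rm reg}/z)^{-1}$, whose real part is at least $\frac12$. So $G_z(1)$ is invertible and $\|G_z(1)^{-1}\|\le2|z|$. Put $F_s=G_z(s)G_z(1)^{-1}$. We have the standard factorization
\[
G_z(w)=F(w)\,G_z(1).
\]
To see it, let $|z|$ be large and expand the resolvent as a sum over walks in the Cayley tree. A walk from $1$ to a reduced word $sv$ passes through $s$. Cutting it at its first visit there gives $G_z(sv)=\tilde F_sG_z(v)$, with $\tilde F_s$ independent of $v$. The case $v=1$ shows that $\tilde F_s=F_s$. The identity extends to $|z|>\rho$ by analyticity.

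Let $|z|=\rho+\eps'$. Then $\sum_w\|G_z(w)\|^2\le D/\eps'^2$, so the family $(F_s)$ is admissible, with a constant independent of $z$. Cauchy's formula gives
\[
\uA_t=\frac1{2\pi i}\oint_{|z|=\rho+\eps'}z^t\sum_{j\le t}\ \sum_{|w|=j}F(w)G_z(1)\otimes\us(w)\,dz .
\]
Take $t$ from Proposition~\ref{prop:iterate}, applied with $\eps'$. By \eqref{eq:sphere}, $\E\|\uA_t\|\le(\rho+\eps')^te^{3\eps't}$ for large $n$. Choose $\eps'$ small and apply Markov's inequality.
\end{proof}

\subsection{The mean part}

The matrices $M(w)\Pi$ are compressions of a unitary representation; this is due to Bo\.zejko \cite{Boz89}. We need an explicit version. Let $\mathcal K=\ell^2(\F;\one^\perp)$, and identify $\one^\perp$ with the functions supported at $1\in\F$.

\begin{lem}\label{lem:mean}
There is a unitary representation $\pi$ of $\F$ on $\mathcal K$ such that the compression of $\pi(w)$ to $\one^\perp$ is $M(w)\Pi$, and $\|A_\pi\|=\lambda_\star$. Moreover, for all $t$,
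\begin{equation}\label{eq:overlap}
\|\bar A_{2t}\|\ge\Big(\frac{\lambda_\star-\rho}{2\Sigma}\Big)^2\lambda_\star^{2t}.
\end{equation}
\end{lem}

\begin{proof}
Let $\Delta_s=(I-M_sM_s^T)^{1/2}$. Put $(\pi(s)f)(w)=f(ws)$ for $w\ne1,s^{-1}$, and
\[
(\pi(s)f)(1)=M_sf(1)+\Delta_sf(s),\qquad(\pi(s)f)(s^{-1})=\Delta_{s^{-1}}f(1)-M_s^Tf(s).
\]
The $2\times2$ block here is the usual unitary dilation of a contraction. So $\pi(s)$ is unitary, and its adjoint is $\pi(s^{-1})$. Let $f$ be supported at $1$, and let $w$ begin with $s$. By induction on $|w|$, the function $\pi(w)f$ equals $M(w)f(1)$ at $1$ and is otherwise supported on words ending in $s^{-1}$. This proves the first claim. In particular, $\|\bar A_t\|\le\|A_\pi\|^t$.

The operator $A_\pi$ is a finite-rank perturbation of a multiple of $A_{\rm reg}$. Testing on functions supported far from $1$ gives $\|A_\pi\|\ge\rho$. Hence $\|A_\pi\|\ge\lambda_\star$, and if $\|A_\pi\|=\rho$ we are done.

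The compression of $A_\pi$ to $\{f:f(1)=0\}$ has norm at most $\rho$. Indeed, it is a real-affine function of the contractions $M_{s_j}$ on $\one^\perp$, so by convexity we may replace them by unitaries. The graph on $\F\setminus\{1\}$ in which $s^{-1}$ is joined to $s$ by an $s$-edge consists of $r$ copies of the Cayley tree. On a tree, unitary edge weights can be removed by a change of basis at the vertices. So in this case the compression is a multiple of $A_{\rm reg}$.

If $\|A_\pi\|>\rho$, there is a unit eigenvector $f$ whose eigenvalue has absolute value $\|A_\pi\|$. By the last paragraph, $\|A_\pi\|=|\langle f,A_\pi f\rangle|\le\rho+2\Sigma\|f(1)\|$. Compressing $A_\pi^{2t}\succeq\|A_\pi\|^{2t}ff^*$ gives \eqref{eq:overlap} with $\|A_\pi\|$ in place of $\lambda_\star$. Letting $t\to\infty$ shows that the two are equal.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}

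Write $\lambda=\|A\Pi\|$, and note that $\lambda_\star\le\Sigma$.

\medskip
\noindent\emph{The upper bound.} By Proposition~\ref{prop:centered}, choose $t$ with $\|\uA_t\|\le(\rho+\eps/2)^t$ a.a.s. Suppose that $\lambda\ge\lambda_\star+\eps$, and let $f=\Pi f$ be a unit eigenvector of $A$ with eigenvalue $\pm\lambda$. We have
\[
\sigma(w)=\us(w)+\sum_{w=usv}\us(u)M_s\sigma(v),
\]
where the sum runs over the positions of a letter in $w$. Hence
\begin{equation}\label{eq:upper}
\lambda^t\le\|\uA_t\|+t(2\Sigma)^t\max_{s,\,|v|\le t}\|M_s\sigma(v)f\| .
\end{equation}
Let $k$ be a large constant. Since $A^{2kt}\Pi\succeq\lambda^{2kt}ff^*$,
\[
\lambda^{2kt}\|M_s\sigma(v)f\|^2\le\Big\|\sum_wc_{2kt}(w)\otimes M_s\,\sigma(vwv^{-1})\,M_s^T\,\Pi\Big\| .
\]
Replace $\sigma(vwv^{-1})$ by $M(vwv^{-1})$. By Corollary~\ref{cor:flat}, a.a.s.\ this changes the right side by at most $(\eps/2)^{2kt}$, simultaneously for all $s$ and $|v|\le t$. The resulting sum is a compression of $\pi(v)A_\pi^{2kt}\pi(v)^{-1}$, multiplied on both sides by contractions, so its norm is at most $\lambda_\star^{2kt}$. Therefore
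\[
\|M_s\sigma(v)f\|\le\Big(\frac{\lambda_\star+\eps/2}{\lambda_\star+\eps}\Big)^{kt}\le\Big(\frac{\Sigma+\eps/2}{\Sigma+\eps}\Big)^{kt}.
\]
For $k$ large in terms of $\Sigma$ and $\eps$, inequality \eqref{eq:upper} now gives $(\rho+\eps)^t\le(\rho+\eps/2)^t+(\eps/2)^t$. This is false for large $n$.

\medskip
\noindent\emph{The lower bound.} Fix a finitely supported vector whose Rayleigh quotient for $A_{\rm reg}$ exceeds $\rho-\eps$ in absolute value. By Lemma~\ref{lem:paths}(1), for any fixed radius the Schreier graph a.a.s.\ contains two disjoint balls that are trees. Copy the vector to the middle of one such ball, and its negative to the other. This shows that a.a.s.\ $\lambda>\rho-\eps$. Since $\eps$ is arbitrary, it remains to treat the case $\lambda_\star\ge\rho+\eps$.

We claim that for a fixed word $w\ne1$ and deterministic unit vectors $f,f'\in\C^n$,
\begin{equation}\label{eq:iso}
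\E\big|f^*(\sigma(w)-M(w))f'\big|\to0 .
\end{equation}
Split each vector into its entries of absolute value above $n^{-1/8}$ and the rest. Corollary~\ref{cor:flat} handles the pairing of the two remainders. The large part of $f$ has $\|\cdot\|_1\le n^{1/8}$. By Cauchy--Schwarz, Lemma~\ref{lem:paths} and the bound on the entries of the means, both $\E|f'(xw)|$ and $|(M(w)f')(x)|$ are at most $n^{-1/2+o(1)}$. So this part contributes $o(1)$. The large part of $f'$ is treated symmetrically, and \eqref{eq:iso} follows.

Fix $t$ with $(\eps/2\Sigma)^2\ge2(1-\eps/\Sigma)^{2t}$. By \eqref{eq:overlap}, the norm of $\bar A_{2t}$ is at least $2(\lambda_\star-\eps)^{2t}$ and is bounded away from zero. Let $f=\Pi f$ be a top unit eigenvector of this deterministic positive semidefinite matrix. By \eqref{eq:iso}, a.a.s.
\[
\lambda^{2t}\ge\langle f,A^{2t}f\rangle\ge\tfrac12\|\bar A_{2t}\|\ge(\lambda_\star-\eps)^{2t}.
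\]
This proves Theorem~\ref{thm:general}, and with it Theorem~\ref{thm:formula}.\qed

\subsection{Proof of Theorems \ref{thm:bouquet} and \ref{thm:main}}

For both the adjacency and the Markov operator, $c_t(w)$ vanishes unless $w$ is read by a non-backtracking walk in $\Omega$. Also $\sum_w\|c_t(w)\|^2\le D\rho^{2t}$. Let $N_j$ be the number of non-backtracking walks of length $j$. If $\theta^2\gr(\Omega)\le1$, then Cauchy--Schwarz gives, as $t\to\infty$,
\[
\|\bar A_t\|\le\sum_w\|c_t(w)\|\,\theta^{|w|}\le\sqrt D\,\rho^t\Big(\sum_{j\le t}N_j\theta^{2j}\Big)^{1/2}\le\rho^te^{o(t)} .
\]
So $\lambda_\star=\rho$, and Theorem~\ref{thm:main} follows from Theorem~\ref{thm:general}. Theorem~\ref{thm:bouquet} is the case of a bouquet of $d/2$ loops, with $\theta=0$.\qed

\section{Completing the Proof for Regular Graphs}\label{sec:reg}

\begin{proof}[Proof of Theorem \ref{thm:regular}]
Let $m_t$ be the sum of $\theta^{\operatorname{dist}(o,y)}$ over all walks of length $t$ from the root $o$ of the $d$-regular tree, where $y$ is the endpoint of the walk. The matrix $\sum_wc_t(w)\theta^{|w|}$ is symmetric and nonnegative, and all its row sums are $m_t$. So its norm is $m_t$. Its entries bound the norms of the blocks of $\bar A_t$, whence $\|\bar A_t\|\le m_t$.

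If all the means equal a symmetric matrix $M$, then $M$ has an eigenvector in $\one^\perp$ with eigenvalue $\pm\theta$. Since $c_t(w)\ne0$ forces $|w|\equiv t\pmod2$, restricting to this eigenvector gives $\|\bar A_t\|=m_t$.

It remains to carry out the usual cogrowth computation. For real $z>2\sqrt{d-1}$, write $z=1/F+(d-1)F$ with $0<F<1/\sqrt{d-1}$. The Green function of the tree is $G_z(o,y)=G_z(o,o)F^{\operatorname{dist}(o,y)}$. So
\[
\sum_tm_tz^{-t-1}=G_z(o,o)\sum_y(\theta F)^{\operatorname{dist}(o,y)} .
\]
This is finite exactly when $(d-1)\theta F<1$, that is, when $z>g((d-1)\theta)$. Hence
\[
\max\Big\{\rho,\ \limsup_{t\to\infty}m_t^{1/t}\Big\}=g\big((d-1)\theta\big),
\]
and Theorem~\ref{thm:formula} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:examples}]
(1) A deterministic permutation is a product of gates with $p_i=1$, so the Thorp shuffle is a swap shuffle. In $h$ rounds, each bit of the position of a card is replaced by a fresh fair bit. The shuffle is therefore balanced, and Theorem~\ref{thm:main} applies.

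(2) The mean is $e^{-cn^2\Delta}$, where $\Delta$ is the Laplacian of the path on $n$ vertices. The eigenvalues of $\Delta$ are $2-2\cos(\pi k/n)\ge4k^2/n^2$, for $0\le k<n$, and its unit eigenvectors have entries of absolute value at most $\sqrt{2/n}$. So the entries of the mean are $O_c(1/n)$, and $\theta\to e^{-\pi^2c}$.

Running the clock of one pair for a fixed time produces a single gate. By the symmetric Lie--Trotter formula, for each $n$ the law of the permutation is within total variation distance $n^{-2}$ of a swap shuffle whose sequence of gates is a palindrome. That shuffle is spread for large $n$, its mean is symmetric, and its value of $\theta$ has the same limit. Apply Theorem~\ref{thm:regular} to it.
\end{proof}

\section{Open Questions}

\begin{itemize}
\item How far can the bound $e^{\sqrt{\log n}}/n$ on the entries of the means be relaxed? Our argument loses a factor $K$ for each edge of a short path in Lemma~\ref{lem:paths}.
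\item For balanced swap shuffles, is $\lambda(\Gamma)\le\rho+n^{-c}$ a.a.s., with $c>0$ independent of the shuffles?
\item Does Theorem~\ref{thm:bouquet} remain true if each gate may apply an arbitrary random permutation to a bounded number of positions? Lemma~\ref{lem:neg} can fail for such gates.
\end{itemize}

\end{document}
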